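# Feature Importance Disparities Without an Oracle: Quasi-Polynomial Search for Small Stable Subgroups under Convex Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature that matters much more in one subgroup than in the population can point to bias in the data. Chang, Fishman and Neel search for such subgroups with an oracle for an NP-hard problem. Replacing the oracle by known proper halfspace learners takes time exponential in $1/\alpha$ for subgroups of size $\alpha$, even on Gaussian data. We give an algorithm that uses only samples and, for bounded importance values and $d$ protected attributes, runs in time $(2d)^{\mathrm{poly}(\log(1/\alpha),\,1/\nu,\,\kappa/\gamma)}$. It comes within $O(\nu)$ of the largest average disparity among subgroups of the prescribed size that are monotone in a linear score and stable under shifts of that score by $\gamma$. It returns one score with two cutoffs and fractional membership between them, and also a halfspace of size $\Omega(\nu\alpha)$. The attribute distribution may be unknown, discrete and dependent, provided it has convex concentration with constant $\kappa$. On other distributions the algorithm may abstain, but with high probability it does not return a wrong answer. Under the randomized Exponential Time Hypothesis, time polynomial in $d$ and $1/\alpha$ is impossible, even for Gaussian attributes and a fully disclosed model.

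## 1. Introduction

An analyst who suspects that a dataset is biased needs to know where to look. Chang et al. (2024) proposed looking for a *feature importance disparity* (FID): a subgroup, defined by protected attributes, on which the importance of some feature is far from its population average. Their subgroups are linear thresholds, so the analyst can read the coefficients and see who is affected. Nearly all of the strongest disparities in their summary table occur in subgroups holding between 1% and 7% of the data.

Their guarantee assumes an oracle for cost-sensitive classification, which is NP-hard for linear thresholds (Guruswami & Raghavendra, 2009). Their experiments use linear regression in its place. One could instead use a learner with a proof, such as that of Tikhonov & Vasilyan (2026), but two difficulties arise. The learner assumes Gaussian attributes, whereas protected attributes are usually discrete and dependent. Its error is also measured against the whole population, and an error that is small on that scale can exceed the size of the subgroup. We therefore ask: *can a small, readable subgroup with nearly maximal disparity be found from samples, without an oracle and without knowing the distribution of the protected attributes?*

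### 1.1 Case Study: A Disparity in the Tails

Let $x\sim N(0,I_d)$, and let $v$ be an unknown unit vector. Suppose a feature has importance $Z=1$ when $|v\cdot x|\ge t$ and $Z=0$ otherwise, where each tail has mass $\alpha$. The halfspace $\{v\cdot x\ge t\}$ has average disparity $1-2\alpha$.

Since $\mathbb E[Zx]=0$, the population regression of $Z$ on $x$ is constant and reveals nothing. A learner with additive error $\varepsilon$ may return the empty group unless $\varepsilon<\alpha$, and at that accuracy the bound of Tikhonov and Vasilyan has exponent of order $1/\alpha^2$. For fixed accuracy in the disparity, our exponent is polynomial in $\log(1/\alpha)$. This holds however $Z$ depends on $x$.

### 1.2 Results

Our main result is Theorem 4.1. It solves the size-constrained average disparity problem in quasi-polynomial time when the attributes have convex concentration (Definition 3.3). This condition covers Gaussians, independent categorical attributes, and weakly dependent models such as Ising models under the Dobrushin condition.

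The algorithm competes with all *stable score groups* (Definition 3.2). These include logistic subgroups and integer-weight thresholds of bounded norm, and on standard Gaussian data they include every halfspace of the prescribed size. The algorithm also computes an upper bound on the optimum and abstains if its answer falls short of that bound. The analyst therefore need not take the distributional assumption on trust.

Theorem 4.2 shows that, under the randomized Exponential Time Hypothesis (ETH), the running time cannot be made polynomial in $d$ and $1/\alpha$.

## 2. Related Work

**Rich Subgroup Auditing.** Kearns et al. (2018) and Hébert-Johnson et al. (2018) connected subgroup auditing to agnostic learning. For Gaussian attributes, Hsu et al. (2024) gave an approximation scheme for homogeneous halfspaces, which have size $1/2$, and proved cryptographic hardness for general halfspaces. Huang & Juba (2025) study the related problem of conditional classification. Reliable learning treats subgroups whose labels are pure. For that problem Diakonikolas, Ren & Zarifis (2024) give a Gaussian algorithm and a $d^{\Omega(\log(1/\alpha))}$ statistical query lower bound.

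**Proper Learning of Halfspaces.** Polynomial regression applies to broad classes of distributions (Kalai et al., 2008; Chandrasekaran et al., 2024), but returns a high-degree polynomial threshold. Proper learners are known for Gaussians (Diakonikolas et al., 2021), most recently in time $d^{O(1/\varepsilon^2)}+(1/\varepsilon)^{O(1/\varepsilon^{2.5})}$ (Tikhonov & Vasilyan, 2026). Zheng (2026) studies log-concave marginals. With queries, Diakonikolas et al. (2024) obtain time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\varepsilon)}$ for Gaussians, and rule out fully polynomial proper learners under the small-set expansion hypothesis.

Our problem requires $\varepsilon\approx\nu\alpha$. Multiplicative guarantees on classification error do not suffice, since that error can be close to $1/2$. Proper margin learners (Ben-David & Simon, 2000) handle data of bounded norm, but their exponent grows with the squared norm, which is about $d$ for standardized attributes. To our knowledge, no published proper algorithm solves our problem with quasi-polynomial dependence on $1/\alpha$ in high dimension.

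**Techniques.** Reweighting a sum-of-squares solution to fix its mean is due to Barak et al. (2017); see also Anderson et al. (2026). Band-limited smoothing follows Diakonikolas, Kane & Nelson (2010). The use of Talagrand's comparison theorem to bound pseudo-moments comes from Diakonikolas, Hopkins, Pensia & Tiegel (2025). Our rounding lemma is a relative-error analogue, for pseudo-expectations, of the fact that most projections of a spread-out random vector have the same law (Sudakov, 1978; Diaconis & Freedman, 1984). The option to abstain follows testable learning (Rubinfeld & Vasilyan, 2023).

## 3. Preliminaries

An individual $X$ has protected attributes $x\in\mathbb R^d$ and some unprotected features. Fix a model $h$, a feature $f_j$, and a local explanation method $F'$, such as SHAP, LIME or a gradient. We write $Z=F'(f_j,X,h)$ and assume $Z\in[-1,1]$. The algorithm sees independent draws of $(x,Z)$. A subgroup is a function $g:\mathbb R^d\to[0,1]$, and its size is $|g|=\mathbb E g(x)$. As in Chang et al. (2024), membership may be fractional. We use the population form of their objective.

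**Definition 3.1** (Average Feature Importance Disparity). For $|g|>0$,
$$\text{AVG-FID}(g)=\left|\frac{\mathbb E[Zg(x)]}{|g|}-\mathbb E Z\right|.$$

**Definition 3.2** (Stable Score Groups). A *score group* is $g(x)=H(v\cdot x)$, where $\|v\|=1$ and $H:\mathbb R\to[0,1]$ is nondecreasing. It is *$(\gamma,\nu)$-stable* if
$$\mathbb E\big[H(v\cdot x+\gamma)-H(v\cdot x-\gamma)\big]\le\nu|g|.$$
A *two-step group* is a convex combination of two halfspace indicators with the same normal vector. We count $\emptyset$ and $\mathbb R^d$ as halfspaces.

Stability says that a slight move of the cutoff changes only a small part of the group. The following groups are stable.

- Logistic groups with weight norm at most $W$, under any distribution, with $\gamma=\nu/(3W)$. The logarithm of the logistic function is 1-Lipschitz.
- Thresholds with integer weights of norm at most $W$ on integer attributes, with $\gamma=1/(3W)$. The cutoff can be placed at a half-integer.
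- All halfspaces of size at least $\alpha$ under $N(0,I_d)$, with $\gamma$ a small constant times $\nu/\sqrt{\log(2/\alpha)}$. The Gaussian hazard rate at $t$ is at most $1+\max(t,0)$.

**Definition 3.3** (Convex Concentration). The vector $x$ has *convex concentration with constant $\kappa$* if every convex 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfies
$$\Pr\big[|f(x)-\mathbb E f(x)|\ge t\big]\le2e^{-t^2/\kappa^2}\qquad\text{for all }t\ge0.$$

This holds with $\kappa$ independent of $d$ for:

- distributions with a dimension-free log-Sobolev inequality (Ledoux, 2001);
- independent attributes with ranges of bounded diameter, including one-hot encodings with arbitrarily rare categories (Talagrand, 1995);
- uniformly contracting Markov chains with bounded coordinates (Samson, 2000);
- Ising models with bounded fields under the Dobrushin condition (Adamczak et al., 2019).

## 4. Optimizing for AVG-FID Without an Oracle

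Given a size range $[\alpha_L,\alpha_U]$, let
$$\mathrm{OPT}=\sup\big\{\text{AVG-FID}(g): g\text{ is a }(\gamma,\nu)\text{-stable score group},\ \alpha_L\le|g|\le\alpha_U\big\}.$$

**Theorem 4.1.** *There are absolute constants $C,\nu_0>0$ with the following property. Let $0<\alpha_L\le\alpha_U\le1$, $0<\nu\le\nu_0$ and $0<\gamma\le\kappa$. Given these parameters and independent draws of $(x,Z)$ with $|Z|\le1$, Algorithm 1 runs in time $(2d)^{O(D)}$, where*
$$D=O\left(\frac{\kappa^6}{\gamma^6\nu^4}\log^9\frac{2\kappa}{\alpha_L\nu\gamma}\right).$$
*It either abstains or returns a two-step group $\hat g$ and a halfspace $\hat g_0$ with the same normal vector.*

1. *For every distribution, with probability at least $0.9$, the algorithm abstains or its output satisfies*
$$(1-\nu)\alpha_L\le|\hat g|\le(1+\nu)\alpha_U,\qquad|\hat g_0|\ge\nu\alpha_L/4,$$
$$\min\{\text{AVG-FID}(\hat g),\ \text{AVG-FID}(\hat g_0)\}\ge\mathrm{OPT}-C\nu.$$
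2. *If $x$ has convex concentration with constant $\kappa$, the algorithm abstains with probability at most $0.1$.*

The algorithm and proof are in Appendix B. In outline, we replace the membership function by a polynomial and solve a semidefinite relaxation over the unknown $v$. The solution behaves like a distribution over good vectors, and the difficulty is to extract one score from it.

We tilt the solution by a linear function, chosen by local search, and write $v=m+u$. Here $m$ is a fixed vector and $u$ has very light tails in every direction that the data exposes. We then hold the individual $x$ fixed and regard $u\cdot x$ as a random variable in $u$. Its integrated tail probabilities are convex functions of $x$. After tilting, the gradient of each such function is small *relative to its value*. Convex concentration then forces these functions to be nearly constant in ratio, even when their values are as small as $\alpha_L$. Hence $u\cdot x$ acts as noise with nearly the same law for almost everyone, and a monotone function of $m\cdot x$ reproduces both the size and the disparity of the relaxed solution.

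The next theorem shows that finding a readable subgroup has a superpolynomial cost even when nothing about the model is hidden.

**Theorem 4.2.** *Assume randomized ETH and fix $\tau>0$. Let $x\sim N(0,I_d)$, and let $Z\in\{0,1\}$ be the gradient importance of one feature in an explicitly given model with independent Gaussian features. No randomized algorithm running in time*
$$d^{O(\log(1/\alpha))}\exp\big(\log^{4/3-\tau}(1/\alpha)\big)$$
*distinguishes the following two cases:*

1. *Some halfspace of size $\alpha$ has AVG-FID at least $0.9$.*
2. *Every score group of positive size has AVG-FID at most $0.1$.*

The proof is in Appendix C.

## 5. Discussion

Under convex concentration, the search for small stable subgroups with large FID does not need an oracle. The proof uses nothing about $Z$ except boundedness. The same algorithm therefore finds subgroups with unusual error rates or unusual rates of positive decisions.

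Two questions remain. We do not know whether the same running time can produce a halfspace of the prescribed size, with no fractional membership. We also do not know whether sub-Gaussian tails alone would suffice in place of convex concentration.

## Impact Statement

This work is intended to help analysts find small groups that a model treats differently. A disparity is a reason to investigate how the data was collected. It does not by itself establish discrimination.

## A. Limitations

The exponent $D$ is large, so the result concerns asymptotic complexity, and we report no experiments. It covers bounded separable importance notions, which excludes the regression-coefficient disparity of Chang et al. (2024). It gives no guarantee against unstable subgroups. As is customary for sum-of-squares algorithms, we use real arithmetic and treat semidefinite programs as solved exactly.

## B. Computing the Subgroup

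Rescale $x$ so that $\kappa=1$ and $\gamma\le1$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants. For a real random variable, $\|Y\|_p$ is its $L^p$ norm.

### B.1 Pseudo-Expectations

For even $D$, a *degree-$D$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $v\in\mathbb R^d$ of degree at most $D$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}[p^2(1-\|v\|^2)]\ge0$$
whenever the degrees allow. It *satisfies* $q\ge0$ if also $\tilde{\mathbb E}[p^2q]\ge0$. These conditions form a semidefinite program of size $(2d)^{O(D)}$. Evaluation at a point of the unit ball is a pseudo-expectation. We use four standard facts.

- **(P1)** The Cauchy–Schwarz inequality holds. Also $\tilde{\mathbb E}\|v\|^{2j}\le1$, so monomials of degree at most $D/2$ have pseudo-expectation in $[-1,1]$.
- **(P2)** For each $z$ there is a real random variable in $[-\|z\|,\|z\|]$ whose moments up to order $D$ equal the pseudo-moments of $z\cdot v$. Indeed, $\|z\|^2-(z\cdot v)^2$ is $\|z\|^2(1-\|v\|^2)$ plus a sum of squares. By the Markov–Lukács theorem, $\tilde{\mathbb E}$ is nonnegative on polynomials in $z\cdot v$ that are nonnegative on this interval, so it has a representing measure there.
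- **(P3)** A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares.
- **(P4)** If $w$ is a sum of squares and $\tilde{\mathbb E}w>0$, then $p\mapsto\tilde{\mathbb E}[wp]/\tilde{\mathbb E}w$ is a pseudo-expectation of degree $D-\deg w$ satisfying the same constraints.

We also use Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). If $x$ is centered and $\Pr[|z\cdot x|\ge t]\le2e^{-t^2}$ for all unit $z$ and $t\ge0$, then every seminorm $S$ satisfies $\mathbb E S(x)\le C\,\mathbb E S(\xi)$, where $\xi\sim N(0,I_d)$.

**Lemma B.1.** *There is an absolute $C_0\ge1$ with the following property. Let $x$ have convex concentration with constant $1$ and $\|\mathbb E x\|\le1$. For a pseudo-expectation of degree at least $4k$, the function $S(x)=(\tilde{\mathbb E}(v\cdot x)^{4k})^{1/(4k)}$ satisfies $\|S(x)\|_{4k}\le C_0\sqrt k$.*

*Proof.* The polynomial $S^{4k}$ is nonnegative, even and homogeneous. It is convex, since its second derivative in direction $z$ is a positive multiple of $\tilde{\mathbb E}[(z\cdot v)^2(v\cdot x)^{4k-2}]$. Thus $S$ is a seminorm, and it is 1-Lipschitz by (P2). Moreover,
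$$\mathbb E S(\xi)^{4k}=(4k-1)!!\;\tilde{\mathbb E}\|v\|^{4k}\le(4k)^{2k}.$$
The comparison theorem gives $\mathbb E S(x)=O(\sqrt k)$. Convex concentration gives $\|S(x)-\mathbb E S(x)\|_{4k}=O(\sqrt k)$. ∎

### B.2 Parameters and Smoothing

Taking each $C$ sufficiently large, set
$$L=\Big\lceil C\log\frac2{\alpha_L\nu\gamma}\Big\rceil,\qquad\varepsilon=e^{-L},\qquad\Lambda=\frac{4L}\gamma,\qquad\Omega=\frac{8eL}\gamma,\qquad\delta=\frac\nu\Lambda.$$
Let $k$ be the least even integer above $C\Omega^2$. Let $\rho=11C_0\sqrt k$, and let $R$ be the least multiple of $\gamma/2$ above $3\rho+1$. Put
$$\eta=\frac{\nu\delta}{3\Lambda R\sqrt L},\qquad\lambda=\frac{4L}\eta,\qquad N=(dk)^{Ck},\qquad\mathcal A=\delta\mathbb Z\cap[-R-1,R+1].$$
Finally, let $n$ be the least even integer above $40\lambda^2$, and let $D=4n$. Then $D=O(L^9\gamma^{-6}\nu^{-4})$ and $n\ge4k\ge4L$. These choices also give
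$$e^{-k}\le\eta\delta\varepsilon/100,\qquad10|\mathcal A|\varepsilon\le\sqrt\varepsilon\le\nu^2\alpha_L.\tag{1}$$

The nonnegative polynomial
$$r(s)=(1+s^2)\frac{(\Omega s)^k}{k!}$$
will bound all Taylor remainders. Call a real random variable $Y$ *tame* if $\|Y\|_{4k}\le\rho$. For tame $Y$,
$$\|r(Y)\|_2\le e^{-k},\qquad\mathbb E\big[(1+|Y|)\mathbf 1\{|Y|>R-1\}\big]\le e^{-k}.\tag{2}$$
Indeed, the two left sides are at most $(1+\rho^2)(e\Omega\rho/k)^k$ and $R\,3^{-4k}$ respectively.

A *profile* is a nondecreasing, right-continuous step function $H$ with values in $\varepsilon\mathbb Z\cap[0,1]$ that vanishes below $-R$ and jumps only at points of $(\gamma/2)\mathbb Z\cap[-R,R]$. There are $\exp(O(L^2/\gamma^2))$ profiles.

Let $\zeta=\zeta_0+\zeta_1$ be a sum of independent variables. The density of $\zeta_0$ is proportional to $\operatorname{sinc}(4es/\gamma)^{2L}$, where $\operatorname{sinc}t=(\sin t)/t$, and $\zeta_1$ is exponential with rate $\Lambda$. From $\int\operatorname{sinc}^{2L}\ge L^{-1/2}$ and $|\operatorname{sinc}t|\le1/|t|$ we get $\mathbb E[(1+|\zeta_0|)\mathbf 1\{|\zeta_0|>\gamma/4\}]\le\varepsilon$. Hence
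$$\Pr[|\zeta|>\gamma/2]\le2\varepsilon,\qquad\mathbb E(\zeta-1)_+\le2\varepsilon.\tag{3}$$

For a profile $H$, define
$$F(s)=\mathbb E H(s+\zeta),\qquad G(s)=\int_{-\infty}^sF.$$
Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $k-1$. Let $Q_a$ be the Taylor polynomial of $s\mapsto G(a+s)$ at $0$ of degree $k+1$, plus the term $\Omega^{k+1}s^{k+2}/(k+2)!$.

**Lemma B.2.** *For all real $a$ and $s$:*

1. *$0\le\frac{d}{ds}F(s)\le\Lambda F(s)$, and $F(s)/\Lambda\le G(s)\le2\varepsilon+(|s|+R+1)F(s)$.*
2. *$|P(s)-F(s)|\le r(s)$, and the absolute values of the coefficients of $P$ sum to at most $e^\Omega$.*
3. *$Q_a$ is convex, $0\le Q_a(s)-G(a+s)\le r(s)$, and $|Q_a'(s)-F(a+s)|\le r(s)$.*

*Proof.* Put $F_0(s)=\mathbb E H(s+\zeta_0)\ge0$. Then $F(s)=\int_s^\infty F_0(t)\Lambda e^{-\Lambda(t-s)}dt$ is nondecreasing, with derivative $\Lambda(F-F_0)\le\Lambda F$. Integrating gives $F\le\Lambda G$. Also $G(-R-1)\le\mathbb E(\zeta-1)_+\le2\varepsilon$, and monotonicity of $F$ completes part 1.

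The density of $\zeta_0$ has Fourier transform supported in $[-\Omega,\Omega]$. Thus $F$ has exponential type at most $\Omega$ and is bounded by $1$ on $\mathbb R$. Bernstein's inequality gives $|F^{(j)}|\le\Omega^j$ for all $j$. Taylor's theorem now yields part 2 and the error bounds in part 3. It also gives $Q_a''(s)\ge G''(a+s)\ge0$, because the added term contributes $\Omega^{k+1}s^k/k!$, which dominates the remainder. ∎

### B.3 The Algorithm

Let $T(s)=\sum_{i\le n}s^i/i!$. Since $n$ is even, $T$ is positive on $\mathbb R$. Given a profile, a degree-$D$ pseudo-expectation $\tilde{\mathbb E}$ and a vector $b$, define
$$M(b)=\tilde{\mathbb E}\,T(b\cdot v),\qquad\Psi(b)=\log M(b)-\frac{\|b\|^2}{2\lambda^2},\qquad\tilde{\mathbb E}_b\,p=\frac{\tilde{\mathbb E}[T(b\cdot v)p]}{M(b)},$$
$$m=b/\lambda^2,\qquad u=v-m,\qquad\Phi_a(x)=\tilde{\mathbb E}_b\,Q_a(u\cdot x).$$
A unit vector $z$ *improves* $b$ if $\Psi(b\pm\lambda z)>\Psi(b)+1$ for one of the two signs.

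**Algorithm 1: Subgroup Search by Tilting**

1. Translate $x$ by subtracting the mean of $200d$ draws. Take $N$ further draws, and let $\hat{\mathbb E}$ denote their average.
2. Abstain unless every degree-$D$ pseudo-expectation gives the polynomial $\hat{\mathbb E}(v\cdot x)^{4k}$ a value at most $(2C_0\sqrt k)^{4k}$.
3. A *guess* is a profile together with numbers $s_1,s_Z\in\varepsilon\mathbb Z\cap[-2,2]$, where $(1-2\nu)\alpha_L\le s_1\le(1+2\nu)\alpha_U$. It is *feasible* if some degree-$D$ pseudo-expectation satisfies
$$-\varepsilon\le\hat{\mathbb E}[cP(v\cdot x)]-s_c\le\varepsilon\qquad\text{for }c\in\{1,Z\}.\tag{4}$$
Choose a feasible guess maximizing $U=|s_Z/s_1-\hat{\mathbb E}Z|$, and a corresponding $\tilde{\mathbb E}$. Abstain if there is none.
4. Start at $b=0$. In each round, draw $N$ fresh points $x$ and test the directions of all nonzero gradients $\nabla\Phi_a(x)$, $a\in\mathcal A$. If one improves $b$, make the improving move and start a new round. Otherwise stop.
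5. Among two-step groups with score $m\cdot x$ and empirical size in $[\alpha_L,\alpha_U]$, let $\hat g$ have the largest empirical disparity. Abstain if that disparity is below $U-C_1\nu$, where $C_1$ is a large absolute constant.
6. Return $\hat g$. Also return a constituent halfspace $\hat g_0$ of $\hat g$ that has empirical size at least $\nu\alpha_L/3$ and empirical disparity at least that of $\hat g$ minus $\nu$.

On the sample, a nondecreasing $[0,1]$-valued function of $m\cdot x$ is a convex combination of at most $N+1$ thresholds. For a fixed size and a fixed sign of the disparity, the best combination solves a linear program with two equality constraints. Some optimum therefore uses at most two thresholds. So Step 5 optimizes over *all* such functions. It can be carried out by trying every pair of thresholds.

The halfspace in Step 6 exists. By symmetry, suppose the empirical average $A$ of $Z$ on $\hat g$ is at least $\hat{\mathbb E}Z$. Then $\hat{\mathbb E}[(Z-A+\nu)\hat g]\ge\nu\alpha_L$, so one constituent satisfies the same inequality. Its average is at least $A-\nu$. Since $|Z-A+\nu|\le3$, its empirical size is at least $\nu\alpha_L/3$.

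### B.4 The Upper Bound

By the VC bound for halfspaces, with probability at least $0.99$,
$$|\hat{\mathbb E}[cg]-\mathbb E[cg]|\le\varepsilon\qquad\text{for }c\in\{1,Z\}\text{ and all score groups }g.\tag{5}$$
Here we use that a score group is a mixture of open and closed halfspaces. No assumption on the distribution is needed.

**Lemma B.3.** *If (5) holds and the test in Step 2 passes, then a feasible guess exists and $\mathrm{OPT}\le U+O(\nu)$.*

*Proof.* Let $g^*=H^*(v^*\cdot x)$ be stable with size in $[\alpha_L,\alpha_U]$. Such groups exist, since constants are stable. On $[-R,R]$, round the argument of $H^*$ down to $(\gamma/2)\mathbb Z$ and its value down to $\varepsilon\mathbb Z$. This determines a profile. By (3) and Lemma B.2,
$$|P(s)-H^*(s)|\le H^*(s+\gamma)-H^*(s-\gamma)+3\varepsilon+\mathbf 1\{|s|>R-1\}+r(s).$$
Step 2 ensures that $v^*\cdot x$ is tame under the empirical distribution. Average the last inequality using (2), (5) and stability. For $c\in\{1,Z\}$ this gives
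$$\big|\hat{\mathbb E}[cP(v^*\cdot x)]-\mathbb E[cg^*]\big|\le\nu|g^*|+O(\varepsilon).$$
Let $s_c$ be the multiple of $\varepsilon$ nearest to $\hat{\mathbb E}[cP(v^*\cdot x)]$. Then $|s_c-\mathbb E[cg^*]|\le2\nu|g^*|$, and evaluation at $v^*$ shows that this guess is feasible. Thus $\text{AVG-FID}(g^*)\le U+O(\nu)$. ∎

### B.5 Rounding to One Score

We first show that the local search ends, and that $u$ has light tails in every direction that fails to improve $b$.

**Lemma B.4.** *Step 4 makes at most $\lambda^2/2+1$ moves, and $\|m\|\le3$ throughout. If a unit vector $z$ does not improve the current $b$, then*
$$\tilde{\mathbb E}_b(z\cdot u/\eta)^{4L}\le10\varepsilon^4.$$

*Proof.* Our choice of $n$ gives
$$\sum_{i>n}(4\lambda^2)^i/i!\le e^{-10\lambda^2}.\tag{6}$$
By (P2), $\frac12e^{-\|b\|}\le M(b)\le2e^{\|b\|}$ whenever $\|b\|\le4\lambda^2$. In that ball, $\Psi\le\lambda^2/2+1$, and $\Psi(b)\ge0$ implies $\|b\|\le3\lambda^2$. We have $\Psi(0)=0$, and each move has length $\lambda\le\lambda^2$ and increases $\Psi$ by more than $1$. The first two claims follow by induction.

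If $z$ does not improve $b$, then for both signs
$$M(b\pm\lambda z)\le M(b)\exp(\pm\lambda z\cdot m+3/2).$$
The difference $T(b\cdot v)T(\pm\lambda z\cdot v)-T((b\pm\lambda z)\cdot v)$ equals
$$\sum_{i,j\le n,\ i+j>n}\frac{(b\cdot v)^i(\pm\lambda z\cdot v)^j}{i!\,j!}.$$
By (P1), (P2) and (6), its pseudo-expectation is at most $e^{-10\lambda^2}$. Dividing by $M(b)$ gives
$$\tilde{\mathbb E}_b\,T(\pm\lambda z\cdot v)\le\exp(\pm\lambda z\cdot m+3/2)+2e^{-7\lambda^2}.$$
Let $V\in[-1,1]$ represent $z\cdot v$ under $\tilde{\mathbb E}_b$, as in (P2). Using (6) again, $\mathbb E e^{\pm\lambda(V-z\cdot m)}\le5$. Hence $\mathbb E e^{\lambda|V-z\cdot m|}\le10$. Apply the inequality $t^{4L}\le(4L/e)^{4L}e^t$ for $t\ge0$, and recall that $\lambda\eta=4L$. ∎

The next lemma converts a relative bound on the gradient into concentration with relative error.

**Lemma B.5.** *Let $x$ have convex concentration with constant $1$. Let $f$ be positive, convex and differentiable, with $\|\nabla f\|\le\beta f$ on a set $\mathcal T$ of probability at least $1/2$. Suppose $0<\omega:=3\beta\sqrt L\le1/2$. Then there is a number $B$ such that $(1-\omega)B\le f\le B$ on $\mathcal T$, apart from a set of probability at most $2\varepsilon$.*

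*Proof.* Choose $B>0$ with
$$\Pr[x\in\mathcal T,\ f(x)>B]\le\varepsilon\le\Pr[x\in\mathcal T,\ f(x)\ge B].$$
Let $K=\{f\le(1-\omega)B\}$, which is convex. It suffices to show $\Pr[K]<\varepsilon$, so suppose otherwise.

For $x\in\mathcal T$ and any $x'$, convexity gives $f(x')\ge f(x)(1-\beta\|x'-x\|)$. Thus every $x\in\mathcal T$ with $f(x)\ge B$ is at distance at least $3\sqrt L$ from $K$. The convex 1-Lipschitz function $\operatorname{dist}(\cdot,K)$ is therefore zero with probability at least $\varepsilon$, and at least $3\sqrt L$ with probability at least $\varepsilon$. On one of these events it differs from its mean by at least $\frac32\sqrt L$. Such a deviation has probability at most $2e^{-9L/4}<\varepsilon$, a contradiction. ∎

Call $b$ *settled* if, with probability at least $1-\varepsilon$ over $x$, none of the directions of the nonzero gradients $\nabla\Phi_a(x)$, $a\in\mathcal A$, improves $b$.

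**Lemma B.6** (Rounding). *Let $x$ have convex concentration with constant $1$ and $\|\mathbb E x\|\le1$. If Step 4 ends at a settled $b$, there is a nondecreasing $\phi:\mathbb R\to[0,1]$ such that*
$$\mathbb E_x\big|\tilde{\mathbb E}_bP(v\cdot x)-\phi(m\cdot x)\big|\le O(\nu)\,\mathbb E_x\phi(m\cdot x)+O(\sqrt\varepsilon).$$

*Proof.* For each fixed $x$, let $Y_x$ be a real random variable representing $u\cdot x$ under $\tilde{\mathbb E}_b$. It exists by (P2), after a shift by $m\cdot x$. Expectations involving $Y_x$ below are over $Y_x$ alone.

Let $S$ be the seminorm of Lemma B.1 for $\tilde{\mathbb E}_b$. Let $\mathcal T$ be the set of points that yield no improving direction and satisfy
$$S(x)\le eC_0\sqrt k,\qquad|m\cdot x|\le3eC_0\sqrt k.$$
Apply Lemma B.1 to $\tilde{\mathbb E}_b$ and to evaluation at $m/3$. Markov's inequality gives $\Pr[\mathcal T]\ge1-\varepsilon-2e^{-4k}$. For $x\in\mathcal T$, the variable $Y_x$ is tame and $|m\cdot x|\le R$.

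*Step 1: a relative gradient bound.* Fix $a\in\mathcal A$. The second derivative of $\Phi_a$ in direction $z$ is $\tilde{\mathbb E}_b[(z\cdot u)^2Q_a''(u\cdot x)]$, which is nonnegative by Lemma B.2 and (P3). So $\Phi_a$ is convex. The same lemma gives, for every $x$,
$$\Phi_a(x)\ge\mathbb E G(a+Y_x)\ge\mathbb E F(a+Y_x)/\Lambda\ge0.\tag{7}$$

Take $x\in\mathcal T$ with $\nabla\Phi_a(x)\neq0$, and let $z$ be the direction of this gradient. Put $s=z\cdot u$ and $w=(Q_a'+r)(u\cdot x)$. For real $y$,
$$0\le F(a+y)\le(Q_a'+r)(y)\le F(a+y)+2r(y),$$
so $w$ is a sum of squares. So is $\eta+\eta(s/\eta)^{2L}-s$. Their product has nonnegative pseudo-expectation. Using Cauchy–Schwarz and $\tilde{\mathbb E}_bs^2\le16$, we obtain
$$\begin{aligned}
\|\nabla\Phi_a(x)\|&=\tilde{\mathbb E}_b[sw]-\tilde{\mathbb E}_b[s\,r(u\cdot x)]\\
&\le\eta\,\tilde{\mathbb E}_bw+\eta\big(\tilde{\mathbb E}_b(s/\eta)^{4L}\big)^{1/2}\big(\tilde{\mathbb E}_bw^2\big)^{1/2}+4\|r(Y_x)\|_2\\
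&\le\eta\big(\mathbb E F(a+Y_x)+2e^{-k}\big)+\eta\sqrt{10}\,\varepsilon^2(1+2e^{-k})+4e^{-k}\\
&\le\eta\Lambda\big(\Phi_a(x)+\varepsilon\big).
\end{aligned}$$
The third line uses Lemma B.4 and (2). The last uses (1) and (7).

*Step 2: concentration.* Apply Lemma B.5 to each $\Phi_a+\varepsilon$, with $\beta=\eta\Lambda$ and thus $\omega=\nu\delta/R$. By (1) and a union bound, there is a set $\mathcal T'\subseteq\mathcal T$ of probability at least $1-\sqrt\varepsilon$ such that
$$|\Phi_a(x)-\Phi_a(x_0)|\le2\omega\big(\Phi_a(x_0)+\varepsilon\big)\qquad\text{for all }x,x_0\in\mathcal T',\ a\in\mathcal A.$$
Fix one $x_0\in\mathcal T'$ and define
$$\phi(a)=\mathbb E F(a+Y_{x_0}).$$
This function is nondecreasing with values in $[0,1]$.

By Lemma B.2 and (2), $|\Phi_a(x)-\mathbb E G(a+Y_x)|\le e^{-k}$ on $\mathcal T$. The upper bound on $G$ in that lemma, together with (2), gives $\Phi_a(x_0)+\varepsilon\le O(R)(\phi(a)+\varepsilon)$. Hence, for $x\in\mathcal T'$ and $a\in\mathcal A$,
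$$\big|\mathbb E G(a+Y_x)-\mathbb E G(a+Y_{x_0})\big|\le O(\nu\delta)\phi(a)+O(\delta\varepsilon).\tag{8}$$

*Step 3: recovering the membership function.* By Lemma B.2, a shift of at most $\delta$ changes $F$, and therefore $\phi$, by a factor of at most $e^{\Lambda\delta}=e^\nu$. In particular,
$$F(s)\le\frac{G(s+\delta)-G(s)}\delta\le e^\nu F(s).$$
Apply (8) at consecutive grid points $a$ and $a+\delta$, subtract, and divide by $\delta$. For $x\in\mathcal T'$ this gives
$$|\mathbb E F(a+Y_x)-\phi(a)|\le O(\nu)\phi(a)+O(\varepsilon).$$
The bound on shifts extends this to every $a\in[-R,R]$. We may therefore take $a=m\cdot x$. Outside $\mathcal T'$, the left side is at most $1$.

Finally, $v\cdot x=m\cdot x+u\cdot x$, so for every $x$,
$$\big|\tilde{\mathbb E}_bP(v\cdot x)-\mathbb E F(m\cdot x+Y_x)\big|\le\tilde{\mathbb E}_b\,r(v\cdot x)\le r(S(x)).$$
The variable $S(x)$ is tame by Lemma B.1, so the right side has mean at most $e^{-k}$. Averaging over $x$ proves the lemma. ∎

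### B.6 Proof of Theorem 4.1

*Running time.* There are $\exp(O(L^2/\gamma^2))$ guesses, and each semidefinite program has size $(2d)^{O(D)}$. Step 4 has $O(D)$ rounds by Lemma B.4, and $N\le(2d)^{O(D)}$. The total time is $(2d)^{O(D)}$.

*Part 1.* Suppose (5) holds and the algorithm does not abstain. By Lemma B.3 and Steps 5 and 6, both outputs have empirical disparity at least $\mathrm{OPT}-O(\nu)$. Their empirical sizes are at least $\nu\alpha_L/3$. By (5), passing to the population changes each size by at most $\varepsilon$ and each disparity by $O(\varepsilon/(\nu\alpha_L))=O(\nu)$. This gives all the stated bounds.

*Part 2.* Assume convex concentration. Each of the following events has probability at least $0.99$, given the preceding ones.

- After Step 1, $\|\mathbb E x\|\le1$. Each coordinate has variance at most $2$, so this follows from Markov's inequality.
- The bound (5) holds.
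- For all $j\le4k$ and $c\in\{1,Z\}$, the coefficient vectors of $\hat{\mathbb E}[c(v\cdot x)^j]$ and $\mathbb E[c(v\cdot x)^j]$ are within $\varepsilon e^{-\Omega}$ in $\ell_1$. The coordinates are sub-Gaussian, so the expected distance is at most $d^j(Cj)^{j/2}/\sqrt N$.
- Step 4 ends at a settled $b$. A round starting at an unsettled $b$ finds no move with probability at most $e^{-\varepsilon N}$, and there are $O(D)$ rounds.

Assume all four. Lemma B.1, the coefficient bound and (P1) show that Step 2 passes. By Lemma B.3, Step 3 finds a feasible guess.

By (P4), $\tilde{\mathbb E}_b$ still satisfies (4). The coefficient bound and Lemma B.2 then give
$$\big|\mathbb E\big[c\,\tilde{\mathbb E}_bP(v\cdot x)\big]-s_c\big|\le2\varepsilon\qquad\text{for }c\in\{1,Z\}.$$
Let $g(x)=\phi(m\cdot x)$ be the group from Lemma B.6. Then $|\mathbb E[cg]-s_c|\le O(\nu)|g|+O(\sqrt\varepsilon)$. Taking $c=1$ gives $|g|=(1\pm O(\nu))s_1$. Taking $c=Z$ gives $\text{AVG-FID}(g)\ge U-O(\nu)$. By (5), the same estimates hold on the sample.

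If the empirical size of $g$ exceeds $\alpha_U$, scale $g$ down, which leaves its disparity unchanged. If it is below $\alpha_L$, mix $g$ with the constant $1$ until it reaches $\alpha_L$. This adds mass $O(\nu\alpha_L)$ and changes the disparity by $O(\nu)$. The result is a nondecreasing function of $m\cdot x$ with admissible empirical size. Step 5 does at least as well, so the algorithm does not abstain when $C_1$ is large enough. ∎

## C. Hardness with a Fully Disclosed Model

We use a standard consequence of randomized ETH, which follows from sparsification (Impagliazzo et al., 2001), quasi-linear PCPs (Dinur, 2007) and the reduction to bounded-degree Max-Cut (Papadimitriou & Yannakakis, 1991). There is a constant $\sigma>0$ for which the following problem has no randomized $\exp(O(d^{1-\tau'}))$-time algorithm, for any $\tau'>0$. The input is a number $c$ and a symmetric $d\times d$ matrix $J$ with zero diagonal and $\|J\|_{\mathrm{op}}\le1$. The task is to decide whether
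$$\operatorname{val}(J)=\max_{s\in\{\pm1\}^d}s^\top Js/d$$
is at least $c$ or at most $c-\sigma$. Here $J$ is a rescaled negative adjacency matrix.

*Proof of Theorem 4.2.* Choose a small constant $\eta$ depending on $\sigma$, and then a large constant $K$. Put $t=Kd^{3/8}$. Let the unprotected features $x'\sim N(0,I_d)$ be independent of $x$, and set $y=(x+x')/\sqrt2$. Define
$$S_1=\frac{\|y\|^2-d}{t^2},\qquad S_2=\frac{y^\top Jy}{t^2},\qquad S_3=\frac d{t^4}\sum_i(y_i^4-6y_i^2+3),$$
$$Z=\mathbf 1\{|S_1-1|\le\eta,\ S_2\ge c-\eta,\ S_3\le1+\eta\}.$$
With one further Gaussian feature $f$, the model $h=fZ$ has gradient importance $\partial h/\partial f=Z$.

*Estimating the statistics.* Suppose first that $y\sim N(tu,I_d)$ for an arbitrary $u$, and write $q=d\sum_iu_i^4$. The three statistics have means $\|u\|^2$, $u^\top Ju$ and $q$. The first two have variance at most $(2d+4t^2\|u\|^2)/t^4$. Expanding in Hermite polynomials gives
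$$\operatorname{Var}S_3=\frac{d^2}{t^8}\sum_i\big(24+96t^2u_i^2+72t^4u_i^4+16t^6u_i^6\big)=O\big(K^{-8}+d^{-1/4}q^{3/2}\big).$$
For large $d$, Chebyshev's inequality shows that for every $u$, with probability at least $0.99$,
$$|S_1-\|u\|^2|,\ |S_2-u^\top Ju|\le\tfrac\eta4(1+\|u\|^2),\qquad|S_3-q|\le\tfrac\eta4(1+q).\tag{9}$$

Now let $v$ be a unit vector. Conditioned on $v\cdot x=a$, the actual law of $y$ is $N(av/\sqrt2,\ I-vv^\top/2)$. Its density is at most $\sqrt2$ times that of $N(av/\sqrt2,I)$. So (9) holds with conditional probability at least $0.98$, with $u=av/(\sqrt2t)$.

*Case $\operatorname{val}(J)\ge c$.* Let $v=s/\sqrt d$ for an optimal $s$, and let $\alpha$ be the size of the halfspace $\{v\cdot x\ge\sqrt2t\}$. Within it, $u=(1+o(1))v$ with probability $1-o(1)$, and then (9) implies $Z=1$. The average of $Z$ on this halfspace is therefore at least $0.97$. In the population $y\sim N(0,I_d)$, so (9) with $u=0$ gives $\mathbb E Z\le0.01$. The disparity is at least $0.9$.

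*Case $\operatorname{val}(J)\le c-\sigma$.* Suppose (9) holds and $Z=1$. Then $|\|u\|^2-1|\le2\eta$, $q\le1+2\eta$ and $u^\top Ju\ge c-2\eta$. Let $s\in\{\pm1\}^d$ be the sign vector of $u$. We have
$$\Big\|u-\frac s{\sqrt d}\Big\|^2\le d\sum_i\Big(u_i^2-\frac1d\Big)^2=q-2\|u\|^2+1\le6\eta.$$
It follows that $\operatorname{val}(J)\ge c-O(\sqrt\eta)>c-\sigma$, a contradiction. Hence $\mathbb E[Z\mid v\cdot x=a]\le0.02$ for every $v$ and $a$. Every score group, and the population itself, has average in $[0,0.02]$.

Finally, $\log(1/\alpha)=\Theta(t^2)=\Theta(d^{3/4})$. An algorithm with the stated running time would decide the gap problem in time $\exp\big(O(d^{3/4}\log d+d^{1-3\tau/4})\big)$, contradicting randomized ETH. ∎
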